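# Blow-up at bounded temperature in the three-dimensional thermistor problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a pointwise bound on the temperature excludes blow-up in the current-controlled thermistor problem. For controls which are merely $L^p$ in time the answer is no, whatever the finite exponent $p$. Given $p$, we construct a conical workpiece of homogeneous isotropic material, a smooth, nonincreasing and uniformly positive conductivity, and a nonnegative boundary current such that the temperature starts from zero, stays bounded, and becomes discontinuous at the vertex in finite time. Conversely, in the nonsmooth setting of Meinlschmidt, Meyer and Rehberg, a solution with bounded temperature can be continued if its potential belongs to $L^p(0,T;C^\lambda)$ with $2/p<\lambda\le1$. The examples show that this fails whenever $2/p>\lambda$. As a consequence, the gradient bound in those authors' closedness theorem for global controls cannot be replaced by the state constraint. Their optimal control problem, whose controls are bounded in time, nevertheless has a solution without the gradient penalty.

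**Key words.** Thermistor problem, blow-up, state constraints, continuation criteria

**AMS subject classifications.** 35B44, 35K59, 35M10, 49J20

## 1. Introduction

The subject of this paper is the breakdown of solutions to the thermistor system

$$\partial_t\theta-\operatorname{div}(\eta(\theta)\kappa\nabla\theta)=\sigma(\theta)\varepsilon\nabla\varphi\cdot\nabla\varphi\quad\text{in }Q=\Omega\times J,\tag{1.1}$$

$$\nu\cdot\eta(\theta)\kappa\nabla\theta+\alpha\theta=\alpha\theta_l\ \text{ on }\partial\Omega\times J,\qquad\theta(0)=\theta_0,\tag{1.2}$$

$$-\operatorname{div}(\sigma(\theta)\varepsilon\nabla\varphi)=0\quad\text{in }Q,\tag{1.3}$$

$$\nu\cdot\sigma(\theta)\varepsilon\nabla\varphi=u\ \text{ on }\Gamma_N\times J,\qquad\varphi=0\ \text{ on }\Gamma_D\times J,\tag{1.4}$$

where $\Omega\subset\mathbb R^3$ and $J=(0,T_1)$. The unknowns are the temperature $\theta$ and the potential $\varphi$, and the current $u$ is the control. Meinlschmidt, Meyer and Rehberg [10] solve this system locally in time for $u\in L^{2r}(J;W^{-1,q}_{\Gamma_D})$, where $q>3$ and $r>r^*(q)=2q/(q-3)$. They show that the set $\mathcal U_g$ of *global controls*, whose solution exists on all of $J$, is open. They then study the problem

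$$\begin{aligned}&\min\ \tfrac12\|\theta(T_1)-\theta_d\|_{L^2(E)}^2+\tfrac\gamma s\|\nabla\theta\|^s_{L^s(J;L^q)}+\tfrac\beta2\int_J\int_{\Gamma_N}(\partial_tu)^2+|u|^{\mathfrak p}\,d\omega\,dt\\&\text{subject to (1.1)–(1.4)},\quad\theta\le\theta_{\max},\quad0\le u\le u_{\max}.\end{aligned}\tag{P}$$

This problem contains two safeguards against blow-up: the state constraint and the gradient penalty. The penalty supplies the hypothesis of [10, Thm. 4.9], by which a limit of global controls is global if the temperatures are bounded in $L^s(J;W^{1,q})$ for sufficiently large $s$. Yet the state constraint alone makes both equations uniformly elliptic in space. We therefore ask: *can an admissible current destroy the solution without overheating the workpiece?*

It can, for every $q\in(3,4)$ and every finite $r>r^*(q)$, if $\sigma$ and $\Omega$ are chosen according to $r$ (Theorem 3.1). The example has $\eta=1$, $\kappa=\varepsilon=I$, and zero initial and ambient temperature. Its conductivity drops steeply at a switching temperature, as in a PTC thermistor.

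The mechanism is as follows. The workpiece is a cone grounded along a narrow face. While it is cold, the potential decays roughly like $|x|^2$ at the vertex, which is therefore hardly heated. The current creates a hot, poorly conducting layer along the grounded face. Where this layer is present, the decay exponent is close to zero. The voltage is thus transmitted with little loss to the tip of the layer, where it prolongs the layer. The resulting front reaches the vertex faster than heat can diffuse, and every point receives only a bounded amount of heat.

Theorem 4.1 complements the example by a continuation criterion, and the two results meet at the scaling-critical line. In particular, $r^*(q)$ is the threshold exponent for $\varphi\in L^p(0,T;W^{1,q})$ to exclude blow-up at bounded temperature. The criterion also shows that one may take $\gamma=0$ in (P). We do not decide the critical line itself, nor whether such singularities can form at interior points.

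We now compare with earlier work. The known blow-up mechanism for thermistors is thermal runaway, in which the temperature becomes unbounded; see Antontsev and Chipot [1] and Lacey [7]. For uniformly positive conductivities and data bounded in time, Yuan [16] and Yuan and Liu [17] obtained Hölder continuous solutions. Global regularity has since been extended to degenerate conductivities by Li and Yang [9] in the plane, and by Xu [15] in $C^{1,1}$ domains with Dirichlet data. The planar control problem is treated in [5]. The condition $\nabla\varphi\in L^{r^*(q)}(0,T;L^q)$ is known as a uniqueness criterion [1, Thm. 4.1], [6, Thm. 2.3].

The idea behind our continuation criterion, to pass from Hölder continuity of $\varphi$ to that of $\theta$, is that of [16, 17]. It is also classical that *prescribed* sectorial coefficients produce small Hölder exponents [11]. Our main contribution is to show that Joule heating creates such a coefficient from a constant one. We know of no earlier singular solution of (1.1)–(1.4) with bounded temperature and smooth positive conductivities.

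Section 2 collects assumptions and quoted results. Section 3 contains the construction, and Section 4 the continuation criterion and the consequences for (P).

## 2. Notations and general assumptions

We use the function spaces of [10]. Thus $W^{-1,q}_{\Gamma_D}$ and $W^{-1,q}_\emptyset$ are the duals of $W^{1,q'}_{\Gamma_D}$ and $W^{1,q'}$, and $\omega$ is the boundary measure. We write $H$ for the right-hand side of (1.1) and put

$$\mathbb X(T)=W^{1,r}(0,T;W^{-1,q}_\emptyset)\cap L^r(0,T;W^{1,q}).$$

For $\lambda=1$, $C^\lambda(\overline\Omega)$ means the Lipschitz functions.

**Assumption 2.1** (the setting of [10, §3]).

1. $\Omega$ is a bounded Lipschitz domain, $\Gamma_D\ne\emptyset$ is closed, $\Gamma_N=\partial\Omega\setminus\Gamma_D$, and $\Omega\cup\Gamma_D$ is regular in Gröger's sense.
2. $\sigma,\eta$ are positive, bounded and locally Lipschitz. The matrix functions $\kappa,\varepsilon$ are bounded, measurable, symmetric and uniformly elliptic.
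3. $\theta_l$ and $\alpha\ge0$ are bounded, and $\int_{\partial\Omega}\alpha\,d\omega>0$.
4. For the given $q\in(3,4)$, the operators $-\nabla\cdot\varepsilon\nabla:W^{1,q}_{\Gamma_D}\to W^{-1,q}_{\Gamma_D}$ and $-\nabla\cdot\kappa\nabla+1:W^{1,q}\to W^{-1,q}_\emptyset$ are isomorphisms.
5. $r^*(q)<r<\infty$ and $\theta_0\in(W^{1,q},W^{-1,q}_\emptyset)_{1/r,r}$.

In [10, §4] the boundary charts are moreover required to preserve volume. Our example will have this property too.

**Proposition 2.2.** *Under Assumption 2.1 the following hold.*

(i) [10, Thm. 3.13, Prop. 4.12] *Each $u\in L^{2r}(J;W^{-1,q}_{\Gamma_D})$ has a unique solution on a maximal interval, with $\theta\in\mathbb X(T)$ for $T<T_{\max}$. If $\theta\in\mathbb X(T)$ and $T<T_1$, the solution continues beyond $T$. Moreover $\theta\ge\min(\min\theta_0,\operatorname{ess\,inf}\theta_l)$.*

(ii) [10, Thm. 3.23] *The map $a\mapsto(-\nabla\cdot a\varepsilon\nabla)^{-1}\in\mathcal L(W^{-1,q}_{\Gamma_D};W^{1,q}_{\Gamma_D})$ is continuous on the positive functions in $C(\overline\Omega)$.*

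(iii) [10, Cor. 3.20 and its proof], [13] *For positive $a\in C(\overline\Omega\times[0,T])$, the operator $\partial_t-\nabla\cdot a\kappa\nabla$ with Robin or Neumann conditions has maximal $L^p$-regularity on $W^{-1,q}_\emptyset$ with domain $W^{1,q}$, for $1<p<\infty$.*

(iv) [10, (3.10) and proof of Thm. 3.19] *Elements of $\mathbb X(T)$ are Hölder continuous. For $(q,r)=(7/2,100)$ one has $\mathbb X(T)\hookrightarrow C^{1/50}([0,T];C^{1/20}(\overline\Omega))$.*

We also use the following linear theory.

- Local Schauder and $W^{1,q}$ estimates for equations in divergence form, including the conormal problem on a flat boundary [8, 14].
- The De Giorgi–Nash estimate and the Gaussian upper bound for $j(x)\partial_t-\operatorname{div}(\mathsf A(x,t)\nabla)$, where $j$ and $\mathsf A$ are bounded, measurable and uniformly positive [8, 12].
- The Gaussian upper bound, for $t\le1$, for the Neumann heat semigroup $e^{t\Delta}$ on a bounded Lipschitz domain [2, Thm. 3.2.9].
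- The estimate

$$\|\varphi\|_{C^{\lambda_0}(\overline\Omega)}\le C\|\nabla\cdot\mathsf A\nabla\varphi\|_{W^{-1,q}_{\Gamma_D}},\qquad\varphi\in W^{1,2}_{\Gamma_D},\tag{2.1}$$

where $\lambda_0>0$ and $C$ depend only on $\Omega$, $\Gamma_D$, $q$ and the ellipticity bounds of $\mathsf A$ [3, 4].

## 3. Blow-up at bounded temperature

The following is our main result.

**Theorem 3.1.** *Let $T_1>0$ and $0<\mu\le1/10$. Let $\sigma\in C^\infty(\mathbb R)$ be any nonincreasing function with*

$$\sigma=1\ \text{on }(-\infty,1],\qquad\sigma(1+10^{-7}\mu^3)\le10^{-7}\mu^3,\qquad\inf\sigma>0.\tag{3.1}$$

*Put $\eta=\alpha=1$, $\kappa=\varepsilon=I$ and $\theta_0=\theta_l=0$. Then there is a truncated cone $\Omega$ with vertex $0$ and a face $\Gamma_D$ such that Assumption 2.1 holds for all $q\in(3,4)$, with volume-preserving charts. There are also $T\in(0,T_1)$ and a control*

$$u(x,t)=U(t)u_0(x)\ge0,\qquad u_0\in L^\infty(\Gamma_N),\quad U\in L^{4/\mu}(J),$$

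*with the following properties.*

(i) *The solution exists on $[0,T)$, and $\theta$ is bounded there.*

(ii) *There are times $t_k\uparrow T$ such that $\theta(t)$ has oscillation at least $1/4$ on $\overline\Omega\cap\{|x|=e^{-k}\}$ for all $t\in[t_k,T)$. In particular $T_{\max}=T$.*

(iii) *Let $1<p<\infty$, $0<\lambda\le1$ and $3<q<4$. Then $\varphi\in L^p(0,T;C^\lambda(\overline\Omega))$ if $2/p\ge\lambda+\mu$, and $\theta,\varphi\in L^p(0,T;W^{1,q})$ if $2/p\ge1-3/q+\mu$.*

The proof has three parts.

- In §3.1 we define a workpiece depending on a small parameter $\ell$.
- In §3.2 we reduce (1.3) to an ordinary differential equation in $\log|x|$, up to a controlled error, and estimate the effect of heat diffusion.
- In §3.3 we define the control and show that the temperature follows an explicit profile on all scales.

In this section $c,C$ denote positive constants depending only on $\sigma$ and $\mu$, unless stated otherwise. Constants $C_\ell$ may also depend on $\ell$. The parameter $\ell$ is always assumed sufficiently small.

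### 3.1. Prerequisites: The workpiece

Let $\Pi:\mathbb C\to S^2$ be the inverse stereographic projection with conformal factor $(1+|\cdot|^2/4)^{-1}$. Put $\xi_0=6\ell^2$ and

$$\mathcal R=\{\zeta=\xi+iy:\ \xi_0<\xi<1,\ |y|<\ell^3\},\qquad\Omega=\{e^z\,\Pi(\ell\log\zeta):\ z<0,\ \zeta\in\mathcal R\}.$$

The cross-section $D=\Pi(\ell\log\mathcal R)$ is a thin horn. We let $\Gamma_D$ be the closure of the narrow face $\{\xi=1\}$, and call $\{z=0\}$ the *cap*. All values of $z=\log|x|$ below are nonpositive.

The Euclidean metric is $e^{2z}(dz^2+m^2|d\zeta|^2)$, where

$$m=\frac{n\ell}\xi,\qquad n=\frac{\xi/|\zeta|}{1+\ell^2|\log\zeta|^2/4}\le1,\qquad|n-1|+\xi|\nabla_\zeta n|\le C\ell.\tag{3.2}$$

Hence the area of $D$ is comparable to $\ell^3$, and

$$\int_\Omega a\nabla f\cdot\nabla\phi\,dx=\iint e^za\,(m^2f_z\phi_z+\nabla_\zeta f\cdot\nabla_\zeta\phi)\,d\zeta\,dz.\tag{3.3}$$

Local estimates are made in *cells*. For a centre $(z_1,\xi_1)$ with $\xi_0\le\xi_1\le1$, we use the coordinates

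$$X=\big((z-z_1)/\ell,\ \log(\xi/\xi_1),\ y/\xi_1\big).$$

The metric becomes $(\ell e^{z_1})^2G$ with

$$G=e^{2\ell X_1}\operatorname{diag}(1,n^2,n^2e^{-2X_2}),\tag{3.4}$$

and each face of $\Omega$ lies in a plane $X_i=\text{const}$. We extend $G$, and functions on $\Omega$, to the cubes $K_j=[-j,j]^3$, $j\le3$, by even reflection in these planes, repeatedly in $X_3$. The extended $G$ is Lipschitz and elliptic, uniformly in $\ell$ and in the centre. Since $G$ is diagonal, solutions with homogeneous Neumann conditions extend to solutions.

The mean of a nonnegative function over $K_j$ is comparable to its mean over the corresponding part of $\Omega$. That part has $d\zeta\,dz$-measure comparable to $\xi_1\ell^4$.

Fix $\delta=1/20$ and set

$$\|f\|_z=\sup_{\xi_1}\|f\|_{C^\delta(K_1)},$$

where the supremum runs over the cells with centre $(z,\xi_1)$. We have $\|f\|_z\le C\|f\|_{C^\delta(\overline\Omega)}$, and the $C^\delta(K_j)$-norm in any such cell is at most $C\sup_{|z'-z|\le j\ell}\|f\|_{z'}$.

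**Lemma 3.2.** *For $v\in W^{1,2}(\mathcal R)$, with integrals taken over $\mathcal R$,*

$$\min_{v_0\in\mathbb R}\int m^2|v-v_0|^2\le C\ell^{3/2}\int|\nabla_\zeta v|^2,\tag{3.5}$$

$$\int m^2v^2\le\tfrac16\int v_\xi^2\quad\text{if }v=0\text{ at }\xi=1,\tag{3.6}$$

$$\int\xi^{-2}v^2\le4\int v_\xi^2\quad\text{if }v=0\text{ at }\xi=\xi_0.\tag{3.7}$$

*Proof.* The last inequality is Hardy's. For (3.6), use $v^2\le\int v_\xi^2\,d\xi$ and $\int m^2d\xi\le\ell^2/\xi_0=1/6$ on each line $y=\text{const}$.

For (3.5), let $\bar v(y)$ be the mean of $v(\cdot,y)$ over $(\xi_0,2\xi_0)$, and let $v_0$ be the mean of $\bar v$. Then $|v-\bar v|^2\le\xi\int v_\xi^2\,d\xi$, so $\int m^2|v-\bar v|^2\le\ell^2|\log\xi_0|\int v_\xi^2$. Poincaré's inequality in $y$ gives $\int m^2|\bar v-v_0|^2\le\ell^6\xi_0^{-1}\int v_y^2$. ∎

Thus all nonzero eigenvalues of the Neumann Laplacian and of the mixed Laplacian on $D$ are at least $6$. Consider a finite-energy harmonic function on $\Omega_k=\Omega\cap\{|x|<e^{-k}\}$ with either of these homogeneous lateral conditions. By separation of variables, it is an orthogonal sum of homogeneous terms of degree at least $2$, plus a constant in the Neumann case.

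**Lemma 3.3.** *The set $\Omega\cup\Gamma_D$ is regular with volume-preserving charts. Item 4 of Assumption 2.1 holds for $\kappa=\varepsilon=I$ and all $q\in(3,4)$.*

*Proof.* Away from the vertex, the faces are smooth and meet at right angles. Locally, $\partial\Omega$ is therefore a Lipschitz graph over a plane in which the projection of $\Gamma_D$ is bounded by a Lipschitz graph. Two shears give a volume-preserving chart.

At the vertex, choose a smooth diffeomorphism $\Phi$ of $S^2$ taking $D$ to a convex geodesic quadrilateral. The map $\rho\,\mathbf e\mapsto\rho\,|\det d\Phi(\mathbf e)|^{-1/3}\Phi(\mathbf e)$, $\mathbf e\in S^2$, is bi-Lipschitz and preserves volume. It turns our cone into a convex polyhedral one, to which the previous argument applies.

For the isomorphism property it suffices to prove $\|\nabla v\|_{L^q}\le C\|f\|_{L^q}$ when $\int\nabla v\cdot\nabla\phi=\int f\cdot\nabla\phi$ for all $\phi$. Here $v,\phi$ belong both to $W^{1,2}_{\Gamma_D}$ or both to $W^{1,2}$, and constants may depend on $\ell$ and $q$.

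Let $L_k$ and $F_k$ be the quadratic means of $|\nabla v|$ and $|f|$ over $\Omega_k$. Let $v_k$ be the harmonic replacement of $v$ in $\Omega_k$, with the same values on $|x|=e^{-k}$. In $L^2(\Omega_k)$ we have $\|\nabla v_k\|\le\|\nabla v\|$ and $\|\nabla(v-v_k)\|\le\|f\|$. By the expansion above, the quadratic mean of $|\nabla v_k|$ over $\Omega_{k+1}$ does not exceed that over $\Omega_k$. Hence $L_{k+1}\le L_k+CF_k$.

The maximal theorem in $L^{q/2}$ gives $\sum e^{-3k}F_k^q\le C\|f\|_{L^q}^q$. Young's convolution inequality gives the same bound for $\sum e^{-3k}L_k^q$. Finally, the local $W^{1,q}$ estimate in cells, with odd reflection at a Dirichlet face, yields

$$\int_{\Omega_k\setminus\Omega_{k+1}}|\nabla v|^q\le Ce^{-3k}L_{k-1}^q+C\int_{\Omega_{k-1}\setminus\Omega_{k+2}}|f|^q.$$

Summation over $k\ge0$ finishes the proof. ∎

### 3.2. Prerequisites: Elliptic and parabolic estimates

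Let $Y(\xi)=\int_\xi^{1/2}\min(1,\xi'/\xi_0-1)\,d\xi'$ for $\xi\le1/2$, and $Y=0$ otherwise. By (3.2),

$$A:=\int m^2Y\,d\zeta=2\ell^3\big(\tfrac1{12}+O(\ell)\big).$$

Set $u_0=c_0(2-\xi/\xi_0)_+$ on the cap and $u_0=0$ on the rest of $\Gamma_N$, with $c_0$ determined by $\int m^2Yu_0\,d\zeta=A$. Then $c_0$ is comparable to $1$. To a potential $\varphi$ we associate the *voltage*

$$V(z)=A^{-1}\int m^2Y\varphi(z,\cdot)\,d\zeta.\tag{3.8}$$

**Proposition 3.4.** *Let $\Lambda\ge1$. Let $a\in C(\overline\Omega)$ and $\bar a=\bar a(\xi)\in C^1[0,1]$ take values in $[1/\Lambda,1]$ and equal $1$ for $\xi\le1/2$. Assume $\sup_z\|a\|_z\le\Lambda$ and $\|\bar a\|_{C^1}\le\Lambda$. Let $\varphi$ be the potential for the conductivity $a$ and the current $Uu_0$, where $U>0$. Then the following hold for $\ell\le\ell_0(\Lambda)$, with $C=C(\Lambda)$.*

(i) *$V$ is positive and bounded, $V''+V'=bV$ with continuous $b$, $V'(0)=U$, and $|V'|\le CV$.*

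(ii) *For $z_0\le0$, put*

$$\bar g=\Big(\int_0^1\frac{d\xi}{\bar a}\Big)^{-1},\qquad d=\ell^{1/4}+\sup_{|z-z_0|\le\sqrt\ell}\|a-\bar a\|_z.$$

*Then*

$$|b(z_0)-6\bar g|+\Big\|\frac{\ell^2e^{2z_0}}{V(z_0)^2}\,a|\nabla\varphi|^2-\frac{\bar g^2\xi^2}{\bar a}\Big\|_{z_0}\le Cd.\tag{3.9}$$

*Proof. Step 1: the equation for $V$.* The potential is continuous on $\overline\Omega$ and positive in $\Omega$. Test its equation with products $\phi(z)Y(\xi)$, using (3.3) and $a=1$ on the support of $Y$. This gives $V'(0)=U$ and

$$A(V''+V')=\xi_0^{-1}\int_{\{\xi<2\xi_0\}}\varphi\,d\zeta-\int\varphi(z,\tfrac12,y)\,dy.\tag{3.10}$$

Since $\xi_0^{-1}\le Cm^2Y$ for $\xi<2\xi_0$, we obtain $b\le C$. The function $P=V'/V$ satisfies

$$P'=b-P-P^2.\tag{3.11}$$

So $P'\le-P^2/2$ wherever $|P|\ge C_0$, for a suitable $C_0$. If $P>C_0$ somewhere, then $P$ becomes infinite at a finite distance to the left. If $P<-C_0$ somewhere, this persists up to $z=0$, where $P>0$. Both are impossible, and (i) follows.

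*Step 2: the wide end of the horn.* Normalize $V(z_0)=1$. By (3.5) and (3.8),

$$\int m^2|\varphi-V|^2d\zeta\le C\ell^{3/2}\int|\nabla_\zeta\varphi|^2d\zeta.$$

Test the equation with $\chi^2\varphi$, where $\chi=e^{-(C_0+1)|z-z_0|}$. As $u_0\le CY$ and $U\le C_0V(0)$, we find

$$\iint e^z\chi^2|\nabla_\zeta\varphi|^2\le C\iint e^z\chi^2m^2\varphi^2+C\ell^3\chi(0)^2V(0)^2.$$

Write $\varphi=V+(\varphi-V)$ on the right and absorb the second part. Since $V(z)\le e^{C_0|z-z_0|}$, what remains is at most $C\ell^3e^{z_0}$. Consequently

$$\iint_{|z-z_0|\le1}m^2|\varphi-V|^2\le C\ell^{9/2}.\tag{3.12}$$

Consider a cell with $|z_1-z_0|\le\sqrt\ell$ and $\xi_1\le20\xi_0$. There $a=1$ and $|V-1|\le C\sqrt\ell$, and the cell has $m^2d\zeta\,dz$-measure comparable to $\ell^4$. By (3.12), the quadratic mean of $\varphi-1$ over $K_2$ is at most $C\ell^{1/4}$. If $K_2$ meets the cap, the Neumann datum in cell coordinates has Lipschitz norm at most $C\ell U\le C\ell$. Reflect in the lateral faces and apply the Schauder estimate. On the part of $K_1$ corresponding to $\Omega$, this yields

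$$\|\varphi-1\|_{C^{1,\delta}}\le C\ell^{1/4}.\tag{3.13}$$

*Step 3: the rest of the cross-section.* Put

$$\Psi(\xi)=\bar g\int_\xi^1\frac{d\xi'}{\bar a},\qquad\psi=\varphi-\Psi.$$

Note that $\Psi=1-\bar g\xi$ for $\xi\le1/2$. Since $\bar a\Psi'$ is constant,

$$\iint e^za\,(m^2\psi_z\phi_z+\nabla_\zeta\psi\cdot\nabla_\zeta\phi)=-\iint e^z(a-\bar a)\Psi'\phi_\xi\tag{3.14}$$

for all $\phi$ vanishing on $\Gamma_D$ and for $\xi\le2\xi_0$.

By (3.13), for a suitable $C$ both functions $v=(\pm\psi-C\ell^{1/4})_+$ vanish when $\xi\le2\xi_0$ and $|z-z_0|\le\sqrt\ell$. Take $\phi=\chi^2v$, now with

$$\chi=\big(e^{-c|z-z_0|/\ell}-e^{-c/\sqrt\ell}\big)_+.$$

Using $m\le\ell/\xi$ and (3.12), we obtain

$$\begin{aligned}\iint\chi^2v_\xi^2&\le C\iint(\chi')^2m^2v^2+Cd^2\iint\chi^2\\&\le Cc^2\iint\chi^2\xi^{-2}v^2+C\ell e^{-2c/\sqrt\ell}+Cc^{-1}d^2\ell^4,\end{aligned}$$

with $C$ independent of $c\in(0,1)$. Fix $c$ so small that (3.7) absorbs the first term on the right. Then $\iint\chi^2\xi^{-2}v^2\le Cd^2\ell^4$. Therefore the quadratic mean of $\psi$ over $K_2$ is at most $Cd$ in every cell with centre $(z_0,\xi_1)$.

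If $\xi_1>20\xi_0$, then $K_2$ lies in $\{\xi>2\xi_0\}$. Reflect $\psi$ oddly in $\Gamma_D$ and evenly in the other faces. The right-hand side of (3.14) becomes the $X_2$-derivative of an evenly reflected function of $C^\delta$-norm at most $Cd$. The Schauder estimate gives

$$\|\varphi-\Psi\|_{C^{1,\delta}}\le Cd\tag{3.15}$$

on the part of $K_1$ corresponding to $\Omega$. For $\xi_1\le20\xi_0$ this follows from (3.13).

By (3.15), the right-hand side of (3.10) at $z_0$ equals $2\ell^3(\bar g/2+O(d))$. Hence $b(z_0)=6\bar g+O(d)$. The other half of (3.9) follows from (3.2), (3.4), (3.15) and $\partial_{X_2}\Psi=-\bar g\xi/\bar a$. ∎

In the next lemma it is essential that the first constant does not depend on $\ell$.

**Lemma 3.5.** *Let $z\le0$. Suppose that $f\in C(\overline\Omega)$ satisfies $|f(x)|\le M|x|^\delta$, and that $h=h(\xi)$ satisfies $\|h\|_{C^1[0,1]}\le Me^{\delta z}$. Then, for $0<t\le1$,*

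$$\|e^{t\Delta}f-h\|_z\le C\sup_{|z'-z|\le3\ell}\|f-h\|_{z'}+C_\ell Mt^{\delta/2}.$$

*Proof.* Denote the supremum by $S$ and fix a cell with centre $(z,\xi_1)$. Let $x\in\Omega$ lie in $K_2$. For all $x'\in\Omega$ we have

$$|f(x')-h(x)|\le S+C_\ell M|x-x'|^\delta.$$

For $x'$ in $K_3$ this follows from the bound on $h$, and otherwise from $|x-x'|\ge e^z/C_\ell$. The Neumann heat kernel has mass one and a Gaussian bound. Hence

$$|e^{t\Delta}f-h|\le S+C_\ell Mt^{\delta/2}\quad\text{on }K_2.\tag{3.16}$$

Extend $G$ and $h$ from $K_3$ to $\mathbb R^3$ by nearest-point projection. Let $S_\tau$ be the heat semigroup of $G$, with $\tau=t/(\ell e^z)^2$. For $\lambda\in\{\delta,2\delta\}$ we have, uniformly in $\ell$,

$$\|S_\tau v-v\|_\infty\le C\tau^{\lambda/2}\|v\|_{C^\lambda},\qquad\|S_\tau v\|_{C^\lambda}\le C\|v\|_{C^\lambda}.$$

The first inequality comes from the Gaussian bound. The second follows from the first and the interior gradient estimate on cylinders of size $\min(1,\sqrt\tau)$. Interpolation gives

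$$\|S_\tau h-h\|_{C^\delta}\le C\tau^{\delta/2}\|h\|_{C^{2\delta}}\le C_\ell Mt^{\delta/2}.\tag{3.17}$$

Choose a cutoff $\chi$ supported in $K_3$ and equal to $1$ on $K_2$. The function

$$e^{t\Delta}f-S_\tau h-S_\tau(\chi(f-h))$$

solves the heat equation of $G$ in $K_2$ and vanishes there initially. It thus extends by zero to a solution for negative times. By (3.16), (3.17) and the interior estimate, its $C^\delta(K_1)$-norm is at most $CS+C_\ell Mt^{\delta/2}$. The same bound holds for $S_\tau h-h$ and for $S_\tau(\chi(f-h))$. ∎

### 3.3. Formation of the singularity: the proof

We first define the temperature profile across the horn. Let $F$ and $B$ be given by

$$F'=\frac1{\sigma(F)},\quad F(0)=0,\qquad R(B)=\int_0^1F'(\xi^2B)\,d\xi,\qquad B'(W)=R(B(W))^{-2},\quad B(0)=0.$$

Put $\Theta(\xi,W)=F(\xi^2B(W))$ and $g(W)=1/R(B(W))$. These functions are smooth, and

$$\frac1g=\int_0^1\frac{d\xi}{\sigma(\Theta)},\qquad\partial_W\Theta=\frac{g^2\xi^2}{\sigma(\Theta)},\qquad\Theta(\cdot,0)=0.\tag{3.18}$$

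**Lemma 3.6.** *We have $\inf\sigma\le g\le1$, $g=1$ on $[0,1]$, and $g\le\mu/48$ on $[5/4,\infty)$. Moreover $\Theta(1,W)\ge1$ for $W\ge1$, and $\Theta(\xi,W)\le1/2$ for $\xi\le1/2$ and $W\le10^5$.*

*Proof.* Both $F$ and $B$ are the identity on $[0,1]$. Also $F'\ge1$ is nondecreasing, so $g$ is nonincreasing. Put $g_0=\mu/48$ and note that $10^{-7}\mu^3\le g_0^3/20$.

If $B\ge1+g_0^2/4$ and $\xi\ge1-g_0^2/20$, then $F(\xi^2B)\ge\xi^2B\ge1+g_0^3/20$. By (3.1), $F'(\xi^2B)\ge20/g_0^3$ for these $\xi$, so $R(B)\ge1/g_0$. If $g(5/4)>g_0$, then $B'=g^2$ gives $B(5/4)>1+g_0^2/4$, and hence $g(5/4)\le g_0$, a contradiction.

Finally $B(10^5)\le5/4+10^5g_0^2\le2$, which gives the last assertion. ∎

With $V(z,t)$ the voltage of $\varphi(t)$, define

$$w(z,t)=\frac{V(z,t)^2}{\ell^2e^{2z}},\qquad W(z,t)=\int_0^tw(z,\tau)\,d\tau,\qquad\mathcal E(z,t)=\|\theta(t)-\Theta(\cdot,W(z,t))\|_z.\tag{3.19}$$

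The control is defined in stages, starting from $t_{-1}=0$. In stage $k\ge0$ we apply the constant amplitude

$$U_k=U_0e^{\mu k/2}$$

from time $t_{k-1}$ until the first time $t_k\ge t_{k-1}$ with $W(-k,t_k)\ge1$. The solution is provided by Proposition 2.2 with $(q,r)=(7/2,100)$, for as long as it exists.

We shall choose constants $e_0\le1/8$, $N$, $\ell$ and $U_0$, in this order. Call $t_*\le\min(1,T_1)$ *good* if the solution exists on $[0,t_*]$, only finitely many stages meet this interval, and

$$W\le10^5,\qquad\mathcal E\le e_0e^{N(W-10^5)}\qquad\text{for all }z\le0,\ t\le t_*.\tag{3.20}$$

Let $t_*$ be good. By Lemma 3.6, $\theta\le5/8$ for $\xi\le1/2$. Proposition 3.4 therefore applies with $a=\sigma(\theta(t))$ and $\bar a=\sigma(\Theta(\cdot,W(z,t)))$, and with $\Lambda$ depending only on $\sigma$. Its first part gives $|\partial_zw|\le Cw$, hence $|\partial_zW|\le C$. Write

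$$h_z(t)=w(z,t)\,\partial_W\Theta(\cdot,W(z,t)).$$

By (3.18), the second part gives

$$|b-6g(W)|+w^{-1}\|H-h_z\|_z\le C\Big(\ell^{1/4}+\sup_{|z'-z|\le\sqrt\ell}\mathcal E(z',t)\Big).\tag{3.21}$$

We now fix $e_0$, and require $\ell$ to be small, so that the right-hand side is at most $\min(\mu/8,\inf\sigma)$. In particular $H\le Cw$.

**Lemma 3.7** (motion of the front). *Let $t_*$ be good, and let $I_k$ be the part of stage $k$ in $[0,t_*]$. Define*

$$z^*(t)=\sup\{z\le0:\ W(\cdot,t)<1\text{ on }(-\infty,z)\},\qquad w^*(t)=w(z^*(t),t).$$

*Then $W\le7\cdot10^4$, and $W\to0$ as $z\to-\infty$. On $I_k$ we have $-k\le z^*\le1-k$ and*

$$w(z,t)\le e^{10-|z-z^*|}w^*,\qquad V\le CU_k,\qquad w^*\le C_\ell U_k^2e^{2k}.\tag{3.22}$$

*Moreover*

$$\int_{I_k}w^*\,dt\le3,\qquad|I_k|\le CU_0^{-2}e^{-(2+\mu/2)k}.\tag{3.23}$$

*Proof.* If $W(z,t)\ge1$, then Lemma 3.6 and (3.20) give

$$\operatorname*{osc}_{|x|=e^z}\theta(t)\ge1-\tfrac12-2e_0\ge\tfrac14.\tag{3.24}$$

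Since $\theta(t)$ is continuous at the vertex, $z^*(t)$ is finite.

*Bounds for $P$.* By (3.21), $5\inf\sigma\le b\le7$, and $b\ge5$ for $z\le z^*$. Thus $e^zV'$ is increasing. If it were negative somewhere, $V$ would be unbounded as $z\to-\infty$. So $P$ is a bounded nonnegative solution of (3.11).

Such a solution lies, on any half-line $(-\infty,z_1]$, between the positive roots of $P+P^2=\inf b$ and $P+P^2=\sup b$, the extrema being taken over that half-line. Otherwise it would become negative or unbounded when followed to the left. Hence $c\le P\le5/2$, and $P\ge3/2$ for $z\le z^*$. As $\partial_z\log w=2P-2$,

$$-2\le\partial_z\log w\le3,\qquad\partial_z\log w\ge1\ \text{ for }z\le z^*.\tag{3.25}$$

*Speed of the front.* The function $z^*$ is nonincreasing. Integrating (3.25) in time therefore gives $W\le\partial_zW\le3W$ for $z\le z^*$. In particular $W\le e^{z-z^*}$ there. If $t<t'$ and $z^*(t')<0$, then $W(z^*(t'),t')=1$, and so

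$$1-e^{z^*(t')-z^*(t)}\le\int_t^{t'}w(z^*(t'),\tau)\,d\tau.$$

By Proposition 2.2(ii), $w$ is continuous on each stage. Thus $z^*$ is Lipschitz. It vanishes on $I_0$ and reaches $-k$ exactly at time $t_k$. Differentiating $W(z^*(t),t)=1$ yields

$$|\dot z^*|\le w^*\le3|\dot z^*|\quad\text{for almost all }t>t_0.\tag{3.26}$$

Together with $\int_{I_0}w^*\le1$, this proves the first half of (3.23).

*The layer behind the front.* Let $z\ge z^*(t)+1$. Count the heat received since the front passed $z$. By (3.25) and (3.26),

$$W(z,t)\ge1+\int_0^1e^{-2\varsigma}\,d\varsigma>\tfrac54.$$

Lemma 3.6 and (3.21) now give $b\le\mu/4$ there. So $P'\le\mu/4-P$, and $P\le\mu/4+\frac52e^{-(z-z^*-1)}$. Integration shows that

$$V(z)\le e^{5+\mu(z-z^*)/4}\,V(z^*)\qquad\text{for all }z\ge z^*.\tag{3.27}$$

With (3.25), this is the first inequality in (3.22). By (3.26) it follows that

$$W\le1+3e^{10}\int_0^\infty e^{-\varsigma}\,d\varsigma<7\cdot10^4.$$

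Finally, $V$ is increasing in $z$, and $V(0)=U_k/P(0)$ is comparable to $U_k$. This gives the rest of (3.22). Taking $z=0$ in (3.27) gives $V(z^*)\ge cU_ke^{-\mu k/4}$. Hence $w^*\ge cU_0^2e^{(2+\mu/2)k}$, which proves the second half of (3.23). ∎

**Lemma 3.8.** *The constants $N$, $\ell$, $U_0$ can be chosen such that every good $t_*$ satisfies $t_*\le\frac12\min(1,T_1)$ and*

$$\mathcal E\le\tfrac12e_0e^{N(W-10^5)}\qquad\text{for all }z\le0,\ t\le t_*.$$

*Proof.* By (3.23), $t_*\le CU_0^{-2}$. Duhamel's formula and (3.18) give

$$\theta(t)-\Theta(\cdot,W(z,t))=\int_0^t\big(e^{(t-\tau)\Delta}H(\tau)-h_z(\tau)\big)\,d\tau-\theta^b(t).$$

Here $\theta^b$ solves the heat equation with zero initial value and Neumann datum $\theta|_{\partial\Omega}$. This datum is bounded by $C$. Proposition 2.2(iii) and (iv), applied on $(0,1)$ after extending the datum by zero, give $\|\theta^b(t)\|_z\le C_\ell t^{1/50}$.

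By (3.22), Lemma 3.5 applies to $f=H(\tau)$ and $h=h_z(\tau)$ with $M(\tau)=Cw^*(\tau)e^{-\delta z^*(\tau)}$. By (3.23),

$$\int_0^tM(\tau)(t-\tau)^{\delta/2}d\tau\le C\sum_ke^{\delta k}\,U_0^{-\delta}e^{-(1+\mu/4)\delta k}\le CU_0^{-\delta}.$$

For $|z'-z|\le3\ell$ we have $\|h_{z'}-h_z\|_{C^1}\le C\ell\,w(z,\tau)$. So (3.21) yields

$$\mathcal E(z,t)\le C_1\int_0^tw(z,\tau)\sup_{|z'-z|\le2\sqrt\ell}\mathcal E(z',\tau)\,d\tau+C\ell^{1/4}+C_\ell U_0^{-1/25},$$

where $C_1$ is independent of $N$, $\ell$ and $U_0$.

Set $N=8C_1$. Since $|\partial_zW|\le C$, for small $\ell$ the supremum is at most $2e_0e^{N(W(z,\tau)-10^5)}$. As $w=\partial_\tau W$, the integral term is at most $\frac14e_0e^{N(W(z,t)-10^5)}$. Now choose first $\ell$ and then $U_0$ so that the remaining terms add up to at most $\frac14e_0e^{-10^5N}$ and the bound on $t_*$ holds. ∎

*Proof of Theorem 3.1.* The time $0$ is good. Let $T$ be the supremum of the good times. Then $T<\min(1,T_1)$ by Lemma 3.8.

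Suppose that only finitely many stages begin before $T$. By (3.22), $H$ is bounded on $[0,T)$. Hence $\theta\in\mathbb X(T)$, and the solution continues beyond $T$. The bounds of Lemmas 3.7 and 3.8 persist at $T$. They give $\theta\le1/8$ at the vertex, and they show that at most one switch occurs at $T$.

For times slightly larger than $T$ we therefore have $\sigma(\theta)=1$ on a fixed $\Omega_j$. The expansion following Lemma 3.2 shows that $V=O(e^{2z})$ uniformly for these times, so $w$ is bounded. Thus $W$ is continuous in $t$, uniformly in $z$. By Proposition 2.2(iv), so is $\mathcal E$. Since the two lemmas improve (3.20) by a fixed margin, some time beyond $T$ is good. This is a contradiction.

Hence all stages are completed and $t_k\uparrow T$. We set $U=0$ after $T$. Assertion (i) follows from (3.20), and (ii) from (3.24). As $H$ is bounded on each $[0,t_k]$, the solution does not depend on the admissible pair $(q,r)$. By (3.23),

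$$\int_JU^{4/\mu}dt=\sum_kU_0^{4/\mu}e^{2k}|I_k|<\infty.$$

For (iii), constants may depend on all parameters. On $I_k$, (3.22) gives

$$|\nabla\varphi|\le CU_k\min(e^k,|x|^{-1}).$$

Since $\varphi=0$ on $\Gamma_D$, also $|\varphi|\le CU_k$. Therefore

$$\|\varphi\|_{C^\lambda}\le CU_ke^{\lambda k},\qquad\|\varphi\|_{W^{1,q}}\le CU_ke^{(1-3/q)k},$$

$$\|H\|_{W^{-1,q}_\emptyset}\le C\|H\|_{L^{3q/(q+3)}}\le CU_k^2e^{(1-3/q)k}.$$

Under the stated conditions on $p$, the $p$-th powers of these bounds are summable against $|I_k|$. The assertion on $\theta$ follows from Proposition 2.2(iii). ∎

## 4. Global solutions and optimal control

We return to general data satisfying Assumption 2.1.

**Theorem 4.1.** *Let $u\in L^{2r}(J;W^{-1,q}_{\Gamma_D})$, and let the solution exist on $[0,T)$ with $\theta\le M$. Assume that*

$$\varphi\in L^p(0,T;C^\lambda(\overline\Omega)),\qquad2/p<\lambda\le1.$$

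*Then $\theta\in\mathbb X(T)$, so there is no blow-up at $T$. A Hölder norm of $\theta$ on $\overline\Omega\times[0,T]$ is bounded in terms of the data, $M$, $T$, $p$, $\lambda$ and the norms of $u$ and $\varphi$ in the spaces above.*

*For all admissible $q,r$, the conclusion fails for suitable data if $1<p<\infty$, $0<\lambda\le1$ and $2/p>\lambda$.*

*Proof.* By Proposition 2.2(i), $\theta$ is bounded. So $\sigma(\theta)$ and $\eta(\theta)$ lie between positive constants.

Write $\langle u(t),\phi\rangle=\int f\cdot\nabla\phi$ with $\|f\|_{L^q}\le C\|u(t)\|_{W^{-1,q}_{\Gamma_D}}$. Let $x\in\overline\Omega$ and $R\le1$. Put $\varphi_0=0$ if $B_{2R}(x)$ meets $\Gamma_D$, and $\varphi_0=\varphi(x,t)$ otherwise. Testing with $\chi^2(\varphi-\varphi_0)$, for a standard cutoff $\chi$, gives

$$\int_{\Omega\cap B_R(x)}H\le C\|\varphi(t)\|^2_{C^\lambda}R^{1+2\lambda}+C\|u(t)\|^2_{W^{-1,q}_{\Gamma_D}}R^{3-6/q}.$$

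Consider the measure $\mathfrak m=H\,dx\,dt+\alpha(\theta_l-\theta)\,d\omega\,dt$ and the cylinders $Q_R=B_R(x)\times((t-R^2)_+,t)$ with $t<T$. Hölder's inequality in time yields

$$|\mathfrak m|(Q_R)\le CR^{3+\iota},\qquad\iota=\min\Big(2\lambda-\frac4p,\ 2-\frac6q-\frac2r,\ 1\Big)>0.\tag{4.1}$$

Flatten the boundary by bi-Lipschitz charts and reflect evenly. The heat equation takes the form $j(x)\partial_t\theta-\operatorname{div}(\mathsf A\nabla\theta)=\mathfrak m$, with bounded and uniformly positive coefficients, and (4.1) is preserved.

Let $v$ solve the homogeneous equation in $Q_R$ with the parabolic boundary values of $\theta$. The maximum principle gives $|\theta-v|\le C$. Testing with $\theta-v$ therefore gives

$$\sup_\tau\int_{B_R}|\theta-v|^2dx\le CR^{3+\iota}.$$

Since $\theta_0$ is Hölder continuous, the De Giorgi–Nash estimate up to the initial time gives $\operatorname{osc}_{Q_\rho}v\le C((\rho/R)^{\iota'}+R^{\iota'})$ for $\rho\le R$ and some $\iota'>0$. Choose $\rho=R^{1+\iota/6}$. The mean square oscillation of $\theta$ on $Q_\rho$ is then at most $C(R^{\iota\iota'/3}+R^{\iota/2})$. Campanato's characterization yields the Hölder bound.

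In particular, $\theta$ extends continuously to $t=T$. By Proposition 2.2(ii), $H\in L^r(0,T;L^{q/2})\hookrightarrow L^r(0,T;W^{-1,q}_\emptyset)$. Proposition 2.2(iii) now gives $\theta\in\mathbb X(T)$.

The last assertion is Theorem 3.1 with $\mu=\min(1/10,\,2/r,\,2/p-\lambda)$. ∎

**Remark 4.2.** Since $W^{1,q}\hookrightarrow C^{1-3/q}(\overline\Omega)$, the condition $\varphi\in L^p(0,T;W^{1,q})$ excludes blow-up at bounded temperature if $p>r^*(q)$. By Theorem 3.1(iii), it does not do so for any $p<r^*(q)$, even if $\theta$ belongs to the same space.

We can now say what the state constraint achieves on its own.

**Corollary 4.3.** *For every $q\in(3,4)$ and $r\in(r^*(q),\infty)$ there are data as in Theorem 3.1 and nonnegative global controls with uniformly bounded temperatures which converge in $L^{2r}(J;L^\infty(\Gamma_N))$ to a control outside $\mathcal U_g$. Thus the bound in $L^s(J;W^{1,q})$ in [10, Thm. 4.9] cannot be replaced by a bound in $L^\infty(Q)$.*

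*Proof.* Take $\mu=\min(1/10,2/r)$ and truncate the control of Theorem 3.1 to $u\,\mathbf 1_{(0,t_k)}$. After $t_k$ the temperature solves the homogeneous Robin problem. It is therefore global and obeys the maximum principle. ∎

**Corollary 4.4.**

(i) *For fixed data and $M$ there is a finite $p_M\ge2r$ such that every $u\in L^{p_M}(J;W^{-1,q}_{\Gamma_D})$ whose temperature stays below $M$ on its interval of existence is global.*

(ii) *Under the assumptions of [10, §4], problem (P) has a solution also for $\gamma=0$.*

*Proof.* For (i), take $\lambda_0$ from (2.1) for the range of $\sigma$ determined by $M$ and by the lower bound on $\theta$. Then apply Theorem 4.1 with $p_M>\max(2r,2/\lambda_0)$.

For (ii), the zero control is feasible [10, Cor. 4.13]. A minimizing sequence $(u_n)$ is bounded in

$$\mathbb U=W^{1,2}(J;L^2(\Gamma_N))\cap L^{\mathfrak p}(J;L^{\mathfrak p}(\Gamma_N)),$$

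which embeds compactly into $L^\infty(J;W^{-1,q}_{\Gamma_D})$ [10, Prop. 4.14]. Along a subsequence, $u_n$ converges to some $\bar u$, weakly in the first space and strongly in the second.

By the state constraint, (2.1) and Theorem 4.1, the temperatures $\theta_n$ are bounded in a Hölder space. We may therefore assume $\theta_n\to\bar\theta$ in $C(\overline Q)$. By Proposition 2.2(ii), the Joule terms converge in $L^r(J;W^{-1,q}_\emptyset)$. The linear parabolic operators with coefficients $\eta(\theta_n)\kappa$ converge in operator norm, and their limit is invertible by Proposition 2.2(iii). Hence $\theta_n\to\bar\theta$ in $\mathbb X(T_1)$, and $\bar\theta$ is the global state of $\bar u$.

The constraints pass to the limit, and the objective is weakly lower semicontinuous along this sequence. So $\bar u$ is optimal. ∎

By Corollary 4.3, the exponent $p_M$ cannot be chosen independently of the data.
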